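# Optimal Adaptive Sensing for Mixtures of Sparse Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the query model for mixed linear regression, a learner submits a vector $x$ and receives $\langle x,\beta\rangle$ plus Gaussian noise of variance $\sigma^2$. The vector $\beta$ is drawn afresh for each query from $L$ unknown $k$-sparse vectors in $\mathbb R^d$. The optimal number of noisy queries has been open, and existing guarantees for this model either stop at $L=2$ or require coefficients on a grid. We prove that for every fixed $L\ge2$, recovering all vectors to error $\varepsilon$ from adaptive queries of norm at most one takes
$$\widetilde\Theta\big(k+dk(\rho^2+\rho^4)+\rho^{2L}\big)$$
queries, where $\rho=\sigma/\varepsilon$. The algorithm runs in polynomial time, needs no separation between the vectors, and tolerates approximate sparsity. The only term with an exponent that grows with $L$ is free of the dimension. Adaptivity is necessary for this, since non-adaptive designs need $\Omega_L(dk^2\rho^4+dk^{L-1}\rho^{2L})$ queries.

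## 1 Introduction

A mixture of linear regressions describes a population whose members follow one of several linear models. Yin et al. (2019) introduced a version in which the learner designs the covariates but is never told which model answered. This is compressed sensing of several signals with the labels removed.

Without noise, about $k$ queries suffice for any fixed number $L$ of components, up to a logarithm (Krishnamurthy et al., 2019). The noisy problem is much less understood. Krishnamurthy et al. assume coefficients on a grid, and their bound is exponential in a power of the ratio of noise to grid spacing. Mazumdar and Pal (2020) remove both restrictions, but only for $L=2$. Neither result has a matching lower bound.

We determine the query complexity using an idea from a different problem. Saad-Falcon, Ancelin and Romberg (2025) estimate a principal eigenvector by measuring each sample along the current estimate and along a random direction. The first measurement amplifies the information in the second, and a budget on measurement energy shows that no scheme does better. A mixture answers only one query per sample, so we *add* the two directions and read their cross-term from the squared response.

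**Theorem 1.1 (Informal).** *Fix $L\ge2$ and let $\rho=\sigma/\varepsilon$.*

***Upper bound:** Algorithm 2 recovers any $L$ vectors of sparsity $k$ to error $\varepsilon$ from $\widetilde O\big(k+dk(\rho^2+\rho^4)\big)+O(\rho^{2L})$ queries.*

***Lower bound:** Every algorithm needs $\Omega\big(k+dk(\rho^2+\rho^4)+\rho^{2L}\big)$ queries.*

A single sparse regression already costs $k+dk\rho^2$ queries. For $\sigma\le\varepsilon$, losing the labels therefore costs only logarithmic factors. Our contributions are:

- An algorithm for any number of components, whose dimension-dependent cost is polynomial in $L$.
- A subsampled sparse power method that reaches the optimal cost from a cold start.
- A lower bound that matches at every noise level and every sparsity.
- A polynomial separation between adaptive and non-adaptive queries.

Section 2 discusses earlier work, and Section 3 gives the model and algorithms. Section 4 states the results, Section 5 explains the proofs, and Section 6 lists limitations. The appendices contain complete proofs.

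## 2 Related Work

### 2.1 Mixed Regression with Queries

Yin et al. (2019) use sparse-graph codes, and their noisy guarantee covers two quantized vectors. Krishnamurthy et al. (2019) and Mazumdar and Pal (2020) are the closest works. They repeat each row of a sensing matrix, learn the resulting scalar mixture, and align its atoms across rows. They thus pay for scalar deconvolution on every row. We perform accurate deconvolution along at most $2L+1$ directions.

### 2.2 Passive Mixture Learning

Mixed regression with random covariates has a large literature, including Chen, Yi and Caramanis (2014) and the recent preprint arXiv:2612.50967. These designs are non-adaptive. For fully observed Gaussian mixtures, Doss et al. (2023) attain the minimax rate by learning a subspace and then matching moments inside it. We follow this division, and our main work is finding the subspace from scalar queries.

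Our last step combines known tools. Alignment along nearby directions is due to Kalai, Moitra and Valiant (2010). Recovering equally weighted atoms from power sums is classical, and Hundrieser et al. (2025) analyze it statistically. The divergence bound through moments appears in Wu and Yang (2020).

### 2.3 Adaptive Sensing

The measurement scheme analyzed by Saad-Falcon et al. (2025) originates in Ongie et al. (2017). Arias-Castro, Candès and Davenport (2013) prove the energy-based lower bound for one sparse vector. We also borrow isolation by subsampling from sparse recovery (Indyk, Price and Woodruff, 2011), and monotone ascent of a convex function from the generalized power method (Journée et al., 2010).

## 3 Problem Setup

Let $L\ge2$, $1\le k\le d$, $\sigma>0$ and $R\ge\varepsilon>0$ be known. The unknown vectors $\beta_1,\dots,\beta_L\in\mathbb R^d$ have norm at most $R$ and may coincide. A query $x$ with $\|x\|\le1$ returns
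$$y=\langle x,\beta_Z\rangle+\sigma g,$$
where $Z$ is uniform on $\{1,\dots,L\}$, $g\sim\mathcal N(0,1)$, and both are drawn independently for each query. Queries may depend on earlier responses. An algorithm *succeeds* if its $L$ outputs can be ordered so that $\|\hat\beta_j-\beta_j\|\le\varepsilon$ for all $j$.

Write
$$B=L^{-1/2}[\beta_1,\dots,\beta_L],\qquad M=BB^T,\qquad\text{so that}\quad \mathbb E[y^2\mid x]=\sigma^2+x^TMx. \tag{1}$$
The rows of $B$ are $b_1,\dots,b_d\in\mathbb R^L$. The *energy* of a set $S$ of coordinates is $\mathcal E(S)=\sum_{i\in S}\|b_i\|^2$. We write $\Pi_F$ for the orthogonal projector onto $F$.

The letters $c,C$ denote positive absolute constants. The letter $P$ denotes a factor at most $(L\log(edR/\varepsilon))^C$. All three may change between occurrences.

**Remark 3.1 (Connection to Gaussian Mixtures).** For unit $x$, the response has the law of $\langle x,w\rangle$ with $w\sim\frac1L\sum_j\mathcal N(\beta_j,\sigma^2I)$. Our results therefore also describe learning a spherical Gaussian mixture from one linear measurement per sample.

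### 3.1 Algorithm

The main routine searches for one direction carrying a substantial share of the energy. It uses the clipped threshold function
$$\psi(t)=\operatorname{sign}(t)\min\{\theta,(|t|-\theta)_+\}.$$
All parameters and sample sizes are specified in Appendix A.

> **Algorithm 1: Subsampled Sparse Power Method**
>
> 1. **Scale.** Draw $\theta$ from a dyadic grid.
> 2. **Seed.** Keep each coordinate with probability $\theta^2$. Find a dominant kept coordinate $i$ by group testing, and set $u=e_i$.
> 3. **For** $p=p_1,2p_1,4p_1,\dots,1$:
>    - Draw a fresh set $S$ containing each coordinate with probability $p$.
>    - Estimate $a^2=u^TMu$ by querying $u$.
>    - Query $x=(\lambda u+\xi)/2$ repeatedly, with $\xi$ a fresh scaled sign vector on $S$.
>    - From the products $\xi_iy^2$, form estimates $\hat t_i$ of $(Mu)_i/a$ for $i\in S$.
>    - Set $w_i=\psi(\hat t_i)\mathbf 1\{i\in S\}$ and $u=w/\|w\|$.
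> 4. **Return** $u$.

> **Algorithm 2: Adaptive Demixing**
>
> 1. **Coordinates.** Run Algorithm 1 repeatedly. Add the support of each output to a set $T$, and exclude $T$ from later runs.
> 2. **Directions.** Run Algorithm 1 repeatedly inside $\mathbb R^T$. Add each output to a subspace $F$, and project later queries onto $F^\perp$.
> 3. **Reduction.** Shrink $F$ to a subspace $V$ of dimension at most $2L$.
> 4. **Demixing.** Learn the scalar mixtures along $\dim V+1$ nearby directions in $V$, and align their atoms by sorting.

## 4 Main Results

Let $\beta^{(k)}$ denote a best $k$-sparse approximation of $\beta$.

**Theorem 4.1 (Upper Bound).** *Suppose $\sum_j\|\beta_j-\beta_j^{(k)}\|^2\le\varepsilon^2/32$. Algorithm 2 succeeds with probability at least $9/10$ using at most*
$$P\cdot\big(k+dk\rho^2+dk\rho^4\big)+(L^C\rho)^{2L}$$
*queries. It uses at most $P$ rounds of adaptivity, and time polynomial in $d$ and this query bound.*

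**Theorem 4.2 (Lower Bound).** *Let $R\ge5L^2\varepsilon$. If an algorithm makes $N$ adaptive queries and succeeds with probability at least $9/10$ on all $k$-sparse instances, then*
$$N\ge c\Big(k+dk\rho^2+dk\rho^4+\big(\rho/(2L^2)\big)^{2L}\Big).$$

**Proof Sketch.** Take two components $\pm v$ with entries of order $\varepsilon/\sqrt k$, and set the others to zero. The mean response vanishes. A query $x$ then carries information of order at most $x_i^2/(k(\rho^2+\rho^4))$ about coordinate $i$. The squared entries of $N$ queries sum to at most $N$ and must be shared among $d$ coordinates. This gives the middle terms. The last term comes from two mixtures on a line that agree in $L-1$ moments. Appendix B has the details.

**Non-Adaptive Penalty.** A design fixed in advance cannot align itself with the components.

**Proposition 4.3.** *In the setting of Theorem 4.2, non-adaptive algorithms need $N\ge c\,dk^2\rho^4+c_L\,dk^{L-1}\rho^{2L}$, where $c_L>0$ depends only on $L$.*

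For dense vectors and large $\rho$, adaptivity thus saves a factor $\widetilde\Omega(d)$ when $L=2$, and a factor $\Omega_L(d^L)$ when $L\ge3$.

**Comparison to Prior Work.** Earlier papers measure query strength by a signal-to-noise ratio. We bound the query norm, as is usual in adaptive sensing. Allowing norm $\sqrt d$, the scale of a standard Gaussian query, replaces $\rho^2$ by $\rho^2/d$. At that scale and for fixed $L$, Theorem 4.1 gives $\widetilde O(k+k\sigma^2/\varepsilon^2)$ queries whenever $\sigma^2\le d\varepsilon^2$. This is the rate of ordinary noisy compressed sensing, without a grid or separation assumption.

### 4.1 Extension: Compressive Sparse PCA

The first two steps of Algorithm 2 use only second and fourth moments. They therefore also apply to sparse PCA under compression, a direction raised by Saad-Falcon et al. (2025).

**Corollary 4.4.** *Let samples follow $\mathcal N(0,\sigma^2I+\Delta vv^T)$, where $v$ is a $k$-sparse unit vector and $0<\Delta\le\sigma^2$ are known. One adaptive measurement of each of $\widetilde O(dk\sigma^4/\Delta^2)$ samples suffices to find, in polynomial time, a unit vector $\hat v$ with $\langle\hat v,v\rangle^2\ge0.9$ with probability at least $9/10$.*

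## 5 Proof Techniques

Rescale so that $\|B\|_F\approx1$, and ignore factors of $P$.

### 5.1 The Cross-term

For $x=(\lambda u+\xi)/2$, the only part of (1) that is odd in $\xi$ is $\frac\lambda2\xi^TMu$. Correlating $y^2$ with $\xi$ therefore estimates $Mu$. The amplitude $\lambda$ keeps the contribution of $u$ at or below the noise level, so the random label does not inflate the variance. If $a^2=u^TMu$, estimating $(Mu)_i/a$ to accuracy $k^{-1/2}$ on $m$ coordinates costs about
$$mk\,(\sigma^2+\sigma^4/a^2)\quad\text{queries}.$$

### 5.2 Warmup by Subsampling

A single support coordinate may have $a^2\approx1/k$. A full power step from it would cost $dk^2\sigma^4$, which is too much by a factor $k$. We instead examine a fraction $p\approx a^2$ of the coordinates, which costs $dk(\sigma^2+\sigma^4)$. The coordinates found raise $a^2$ enough to double $p$ at the same cost.

### 5.3 A Convex Potential

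When $M$ has rank above one, subsampling could steer the iterate toward a direction with little energy. We rule this out with a convex potential on $\mathbb R^L$. Each update is an approximate gradient of this potential, and clipping bounds the variance of the approximation however uneven the rows of $B$ are. No eigengap is needed.

### 5.4 Demixing

Along a random direction in $V$, every gap between components is comparable to their Euclidean distance. A small tilt of the direction therefore preserves their order. Sorted atoms can be matched across directions even when the components are too close to resolve.

## 6 Limitations and Future Work

For fixed $L$, our bounds differ by powers of $\log(dR/\varepsilon)$. For growing $L$, they also differ by a polynomial in $L$ in the first three terms and by $L^{O(L)}$ in the last. We assume equal weights and Gaussian noise of known variance. Unknown weights allow more moments to agree and should increase the exponent $2L$. The constants are not optimized, and we report no experiments.

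## A Proof of the Upper Bound

### A.1 Moment Bounds

Let $x$ be a fixed vector plus a linear combination of fixed vectors with independent random signs. Given $Z$, the response is a constant plus independent symmetric terms of kurtosis at most $3$. Expanding gives $\mathbb E[y^4\mid Z]\le3\,\mathbb E[y^2\mid Z]^2$. Since $\mathbb E[y^2\mid Z]\le L\,\mathbb Ey^2$,
$$\mathbb Ey^4\le3L(\mathbb Ey^2)^2. \tag{2}$$

We estimate expectations by the median of means. From $n\ge C\log(1/\gamma)$ independent samples of variance $s^2$, its error is at most $Cs\sqrt{\log(1/\gamma)/n}$ with probability at least $1-\gamma$, for $\gamma\le1/2$.

### A.2 One Run of Algorithm 1

**Lemma A.1.** *Let $1\le K\le d$ and $\sigma^2\ge1/d$. Algorithm 1 always uses at most $PdK(\sigma^2+\sigma^4)$ queries. It either aborts or returns a unit vector $u$ with at most $CL^2K$ nonzero entries. If $\|B\|_F\le1$ and some $K$ coordinates have energy at least $1/4$, then with probability at least $1/P$ it returns $u$ with $\|B^Tu\|^2\ge1/P$.*

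*Proof.* Set
$$\ell=1+\lceil\log_2(2^{11}L^2d)\rceil,\qquad \alpha=\frac1{2^{11}L^2\ell},\qquad D=40\ell,$$
$$\zeta=\frac{\alpha^2}{2\ell},\qquad \eta=\frac{\zeta}{6D},\qquad A=\frac{4D}{\zeta^2}.$$
These numbers and their reciprocals are at most $P$.

Let $H$ be the least integer with $4^H>8K$. Draw $h$ uniformly from $\{1,\dots,H\}$ and put $\theta=2^{-h}/(8L)$. Then $H\le\ell$ and $\theta^{-2}\le2^{11}L^2K$.

The loop starts at $p_1=\min\{1,A\theta^2\}$, replaces $p$ by $\min\{1,2p\}$, and ends after the step with $p=1$. It has at most $\ell$ steps. A run computes at most $Cd\ell$ medians of means. We take $\gamma=c/(d\ell)$, so that their total failure probability is at most $1/10$. All sample sizes below depend only on the parameters, so the query bound holds on every run.

**The potential.** Let $\Psi(t)=\int_0^t\psi$ and $\Phi(z)=\sum_i\Psi(\langle b_i,z\rangle)$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and $|\psi(t)|\le\min\{\theta,|t|\}$. Hence $\Phi$ is convex, $\Phi(0)=0$, and $\nabla\Phi(z)=B^T\psi(Bz)$ has norm at most $1$ on the unit ball. For unit $z$ with $\Phi(z)>0$, convexity gives
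$$\|\nabla\Phi(z)\|\ge\Phi(z),\qquad \Phi\!\left(\frac{\nabla\Phi(z)}{\|\nabla\Phi(z)\|}\right)\ge\Phi(z). \tag{3}$$

**Many coordinates are good seeds.** The rows with $\|b_i\|^2\ge1/(8K)$ have total energy at least $1/8$. So for some $h\le H$, the set
$$J=\{i:2^{-h}<\|b_i\|\le2^{1-h}\}$$
has energy at least $1/(8\ell)$. Condition on drawing this $h$, which has probability at least $1/\ell$. Then $|J|\theta^2\ge\alpha$.

Put $z_i=b_i/\|b_i\|$ for $i\in J$. The matrix $|J|^{-1}\sum_{i\in J}z_iz_i^T$ is $L\times L$ with trace one, so its squared Frobenius norm is at least $1/L$. This squared norm is the average of $\langle z_i,z_j\rangle^2$ over $i,j\in J$.

Call $i\in J$ *good* if $\sum_{j\in J}\langle z_i,z_j\rangle^2\ge|J|/(2L)$. It follows that at least $|J|/(2L)$ indices are good. For a good $i$,
$$\sum_{j\in J}|\langle b_j,z_i\rangle|\ge2^{-h}|J|/(2L)=4\theta|J|.$$
Since $\Psi\ge0$ and $\Psi(t)\ge\theta(|t|-2\theta)$, we obtain
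$$\Phi(z_i)\ge2\theta^2|J|\ge2\alpha. \tag{4}$$

**Isolating a seed.** Let $S_0$ contain each coordinate independently with probability $\theta^2$. For good $i$, consider the event
$$i\in S_0,\qquad \mathcal E(S_0\setminus\{i\})\le4\theta^2,\qquad |S_0\setminus\{i\}|\le4d\theta^2.$$
By Markov's inequality it has probability at least $\theta^2/2$. These events are disjoint because $\|b_i\|^2>64\theta^2$. One of them therefore occurs with probability at least $\alpha/(4L)$, and we condition on it. The algorithm aborts if $|S_0|>1+4d\theta^2$.

**Locating the seed.** Split $S_0$ into as few groups as possible of size at most $\max\{1,\lfloor\theta^2/\sigma^2\rfloor\}$. For a group $G$, query random unit sign vectors supported on $G$. The statistic $|G|(y^2-\sigma^2)$ has mean $\mathcal E(G)$. By (2), its variance is at most $3L(\sigma^2+\theta^2+\mathcal E(G))^2$.

Thus $P(1+\sigma^4/\theta^4)$ queries estimate $\mathcal E(G)$ within $\theta^2+\mathcal E(G)/4$. The estimate is at least $47\theta^2$ if $i\in G$, and at most $6\theta^2$ otherwise. Select the group with the largest estimate and bisect it repeatedly with the same test. This finds $i$ at total cost
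$$P\big(1+d\min\{\theta^2,\sigma^2\}\big)\big(1+\sigma^4/\theta^4\big)\le PdK(\sigma^2+\sigma^4).$$
Here we used $\theta^{-2}\le PK$, $K\le d$ and $d\sigma^2\ge1$.

**The invariant.** For the current iterate $u$, write
$$a=\|B^Tu\|,\qquad z=B^Tu/a,\qquad t_i=\langle b_i,z\rangle=(Mu)_i/a.$$
We show that after $s$ steps, with $p$ the next sampling rate,
$$\Phi(z)\ge2\alpha-s\alpha/\ell,\qquad a^2\ge p/A. \tag{5}$$
For $s=0$ this follows from (4) and $a^2\ge\theta^2\ge p_1/A$.

The fresh set $S$ is independent of $z$. The vector $p^{-1}\sum_{i\in S}\psi(t_i)b_i$ has mean $\nabla\Phi(z)$ and total variance at most $\theta^2(1-p)/p\le1/A$. By Markov's inequality, with probability at least $1-3/D$,
$$|S|\le m:=Dpd,\qquad \mathcal E(S)\le Dp,\qquad \Big\|\frac1p\sum_{i\in S}\psi(t_i)b_i-\nabla\Phi(z)\Big\|\le\frac\zeta2. \tag{6}$$
Assume (6). The algorithm aborts if $|S|>m$.

**Estimating the cross-term.** By (2) and (5), querying $u$ at most $P(1+\sigma^4/\theta^4)$ times gives $\hat a$ with $|\hat a/a-1|\le\eta/4$. The algorithm aborts if its estimate of $a^2$ is not positive.

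Put $\lambda=\min\{1,\sigma/\hat a\}$. Let $\xi$ have independent uniform entries $\pm m^{-1/2}$ on $S$ and zeros elsewhere. The query $x=(\lambda u+\xi)/2$ has norm at most one, and
$$\mathbb E[y^2\mid\xi]=\sigma^2+\tfrac14\big(\lambda^2a^2+2\lambda\,\xi^TMu+\xi^TM\xi\big).$$
For $i\in S$, the statistic $X_i=2m\xi_iy^2/\lambda$ therefore has mean $at_i$.

We have $\lambda a\le2\sigma$ and $\mathbb E\,\xi^TM\xi=\mathcal E(S)/m\le1/d\le\sigma^2$. Hence $\mathbb Ey^2\le3\sigma^2$, and (2) gives
$$\mathbb EX_i^2\le CLm\sigma^4/\lambda^2\le CLm\,\sigma^2(\sigma^2+a^2).$$
The same queries serve all $i\in S$. The number needed to estimate every $at_i$ within $a\eta\theta/2$ is at most
$$P\Big(1+\frac{pd}{\theta^2}\Big(\frac{\sigma^4}{a^2}+\sigma^2\Big)\Big)\le PdK(\sigma^2+\sigma^4),$$
by (5). We use the right side as the sample size. Dividing the estimates by $\hat a$ gives $|\hat t_i-t_i|\le\eta(\theta+|t_i|)$.

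**The update.** If $|t_i|\le\theta/2$, then $\psi(\hat t_i)=\psi(t_i)=0$. Otherwise $|\hat t_i-t_i|\le3\eta|t_i|$. In both cases,
$$|w_i-\psi(t_i)|\le3\eta|t_i|\qquad(i\in S).$$
Since $\sum_it_i^2\le1$, the vector $w$ has at most $4/\theta^2$ nonzero entries. The algorithm aborts if this fails or if $w=0$.

By (6), $\|w\|\le2\sqrt{Dp}$. Using $|t_i|\le\|b_i\|$, we also get
$$B^Tw/p=\nabla\Phi(z)+e,\qquad \|e\|\le\zeta/2+3\eta\,\mathcal E(S)/p\le\zeta.$$
By (3) and (5), $\|\nabla\Phi(z)\|\ge\alpha$. The new direction $z'=B^Tw/\|B^Tw\|$ is therefore within $2\zeta/\alpha=\alpha/\ell$ of the normalized gradient. Since $\Phi$ is $1$-Lipschitz on the ball, (3) gives $\Phi(z')\ge\Phi(z)-\alpha/\ell$. Moreover,
$$\frac{\|B^Tw\|^2}{\|w\|^2}\ge\frac{(p\alpha/2)^2}{4Dp}=\frac{\alpha^2p}{16D}\ge\frac{2p}A.$$
This proves (5) for the next step. After the step with $p=1$, it gives $\|B^Tu\|^2\ge1/A$.

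Given the scale and the isolated seed, all required events hold with probability at least $1-3\ell/D-1/10\ge1/2$. The overall success probability is at least $\alpha/(8L\ell)$. ∎

### A.3 Finding the Subspace

**Lemma A.2.** *Suppose $\|B\|_F\le R$, and the energy outside some set of at most $Lk$ coordinates is at most $\varepsilon^2/(32L)$. Steps 1 and 2 of Algorithm 2 use at most $Pk(1+d\rho^2+d\rho^4)$ queries and return $F$ with $\dim F\le P$. With probability at least $0.98$,*
$$\|(I-\Pi_F)B\|_F^2\le\varepsilon^2/(8L).$$

*Proof.* Querying $Qx$, for an orthogonal projector $Q$, simulates the instance $QB$. We may also rescale responses and add Gaussian noise of our own.

Let $r_0^2=\varepsilon^2/(16L)$. Both steps pass through the levels $r^2=2^sr_0^2$, from $s=\lceil\log_2(R^2/r_0^2)\rceil$ down to $s=1$. Each level starts with residual energy at most $r^2$ and must reduce it to at most $r^2/2$.

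In Step 1, $Q$ zeroes the coordinates in $T$. Divide responses by $r$, raise the noise level to $\max\{\sigma/r_0,d^{-1/2}\}$, and run Algorithm 1 with $K=\min\{d,Lk\}$. Each run costs at most $Pk(1+d\rho^2+d\rho^4)$.

The assumed tail energy is at most $r^2/4$. So while the residual energy exceeds $r^2/2$, the hypotheses of Lemma A.1 hold. Each run then has conditional probability at least $1/P$ of returning $u$ with $\|B^TQu\|^2\ge r^2/P$. Deleting the support of $u$ removes at least this much energy, and no run increases the energy. By a Chernoff bound, $P$ runs per level complete all levels with probability at least $0.99$. At the end, $\mathcal E(T^c)\le r_0^2$ and $d':=|T|\le\min\{d,Pk\}$.

In Step 2, work in $\mathbb R^T$ with $d$ and $K$ both replaced by $d'$, and take $Q=I-\Pi_F$. If $T$ is empty, return $F=\{0\}$. Adding $u$ to $F$, when $Qu\ne0$, removes energy
$$\|B^TQu\|^2/\|Qu\|^2\ge\|B^TQu\|^2.$$
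The same argument leaves energy at most $r_0^2$ with probability at least $0.99$. It uses at most $P$ runs, so $\dim F\le P$. Its cost is at most $Pd'(1+d'\rho^2+d'\rho^4)$, which is within the stated bound. The two residual energies sum to at most $2r_0^2$. ∎

### A.4 Scalar Mixtures

**Lemma A.3.** *Let $\mu_1\le\dots\le\mu_L$, $\delta_0=2\sqrt L\sigma$ and $\gamma\le1/2$. From samples of $\frac1L\sum_j\mathcal N(\mu_j,\sigma^2)$, one can estimate every $\mu_j$ within $\delta$ with probability at least $1-\gamma$. For $\delta\ge\delta_0$, $CL^2\log(1/\gamma)$ samples suffice. For $\delta<\delta_0$, $(L^C\sigma/\delta)^{2L}\log(1/\gamma)$ samples suffice.*

*Proof.* **Coarse estimates.** By Chebyshev's inequality, the distribution function is at least $j/L-1/(4L)$ at $\mu_j+\delta_0$, and at most $(j-1)/L+1/(4L)$ at $\mu_j-\delta_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $CL^2\log(1/\gamma)$ samples give uniform error below $1/(4L)$ with probability at least $1-\gamma/2$. The empirical quantile $q_j$ at level $(j-\frac12)/L$ then satisfies $|q_j-\mu_j|\le\delta_0$. This settles $\delta\ge\delta_0$, so assume $\delta<\delta_0$.

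**Choosing a frequency.** Let $\kappa=1/(10L^2)$ and $\omega_0=\kappa/(16\delta_0)$. Choose $\omega\in[\omega_0,2\omega_0]$ such that for all $i,j$,
$$\omega|q_i-q_j|\le1\quad\text{or}\quad\operatorname{dist}\big(\omega(q_i-q_j),2\pi\mathbb Z\big)>\kappa. \tag{7}$$
Pairs with $\omega_0|q_i-q_j|\le1/2$ always satisfy (7). Each other pair excludes at most a fraction $9\kappa$ of the interval. So at least half of the interval is admissible.

**Recovering phases.** Put $z_j=e^{\mathrm i\omega\mu_j}$ and $s_r=\sum_jz_j^r$. For $1\le r\le L$, the statistic $Le^{r^2\omega^2\sigma^2/2}e^{\mathrm ir\omega y}$ has mean $s_r$ and modulus at most $2L$. Set
$$h=\frac{\omega\delta}{4L},\qquad \nu=\frac{h^L}{4^{L+1}L}.$$
By Hoeffding's inequality, the stated number of fresh samples gives all $s_r$ within $\nu$ with probability at least $1-\gamma/2$.

Substitute the estimates into
$$\prod_j(1-z_jt)=\exp\Big(-\sum_{r\le L}s_rt^r/r\Big)\pmod{t^{L+1}}.$$
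The $\ell_1$ norm of coefficients is submultiplicative, so the coefficients change by at most $2^L(e^{L\nu}-1)\le2^{L+1}L\nu$ in that norm. Reversing them gives a monic polynomial that differs from $\prod_j(z-z_j)$ by at most $h^L/2$ on $|z|\le2$.

On the boundary of the union of the discs of radius $h$ around the $z_j$, the latter polynomial has modulus at least $h^L$. By Rouché's theorem, the two polynomials have equally many roots in each connected component of the union. The estimated roots can therefore be matched to the $z_j$ within $2Lh$. Their arguments satisfy $\operatorname{dist}(\hat\phi_j-\omega\mu_j,2\pi\mathbb Z)\le\omega\delta\le\kappa/8$.

**Unwrapping.** For each $\hat\phi_j$, choose any $i$ with $\operatorname{dist}(\hat\phi_j-\omega q_i,2\pi\mathbb Z)\le\kappa/4$. The index $i=j$ qualifies. Output the number $\hat\mu_j$ nearest to $q_i$ with $\omega\hat\mu_j\equiv\hat\phi_j\pmod{2\pi}$.

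The phases of $q_i$ and $q_j$ are within $\kappa/2$, so (7) gives $\omega|q_i-q_j|\le1$. Thus $\omega|\hat\mu_j-\mu_j|\le1+\kappa<\pi$, which forces $|\hat\mu_j-\mu_j|\le\delta$. Sorting the outputs preserves this bound. ∎

### A.5 Alignment

**Lemma A.4.** *For an instance in $\mathbb R^f$, $f+1$ applications of Lemma A.3 with accuracy $\delta$ and $\gamma=1/(100(f+1))$ recover all components within $400L^2f\delta$, with probability at least $0.98$.*

*Proof.* Let $v$ be uniform on the unit sphere and $\kappa=1/(100L^2\sqrt f)$. For a fixed unit vector $w$, we have $\Pr(|\langle v,w\rangle|<\kappa)\le\kappa\sqrt f$. So with probability at least $0.99$,
$$|\langle v,\beta_i-\beta_j\rangle|\ge\kappa\|\beta_i-\beta_j\|\quad\text{for all }i,j.$$
Label the components so that $\langle v,\beta_j\rangle$ is nondecreasing in $j$. Then $\langle v+\kappa e_s,\beta_j\rangle$ is also nondecreasing in $j$, for every $s\le f$.

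Apply Lemma A.3 to the queries $v/2$ and $(v+\kappa e_s)/2$. The difference of the $j$th estimates, multiplied by $2/\kappa$, gives coordinate $s$ of $\beta_j$ within $4\delta/\kappa$. The Euclidean error is at most $4\delta\sqrt f/\kappa$. ∎

### A.6 Proof of Theorem 4.1

Lemma A.2 gives $F$ with $\dim F\le P$ and $\|(I-\Pi_F)\beta_j\|\le\varepsilon/2$ for all $j$.

For Step 3, apply Lemma A.4 in $F$ with $\delta=\delta_0$, at a cost of $P$ queries. Let $V_1$ be the span of the outputs and $W=F\cap V_1^\perp$. Then $\|\Pi_W\beta_j\|\le P\sigma$, so queries in $W$ have $\mathbb Ey^4\le P\sigma^4$.

Let $M_W$ be the compression of $M$ to $W$. Estimate its entries through (1), by querying the vectors of an orthonormal basis of $W$ and their normalized pairwise sums. With $P(1+\rho^4)$ queries and probability at least $0.99$, this gives a symmetric $\hat M$ with $\|\hat M-M_W\|\le\varepsilon^2/(32L)$.

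Let $V_2$ be spanned by the top $L$ eigenvectors of $\hat M$, or let $V_2=W$ if $\dim W\le L$. Since $M_W$ has rank at most $L$, Weyl's inequality gives $x^TMx\le\varepsilon^2/(16L)$ for every unit $x\in W\cap V_2^\perp$. Hence $V=V_1+V_2$ satisfies $\|(\Pi_F-\Pi_V)\beta_j\|\le\varepsilon/4$.

For Step 4, apply Lemma A.4 in $V$ with $\delta=\varepsilon/(3200L^3)$. This recovers every $\Pi_V\beta_j$ within $\varepsilon/4$ from at most $L^C+(L^C\rho)^{2L}$ queries.

The three errors sum to at most $\varepsilon$, and the failure probabilities sum to at most $0.07$. There are at most $P$ runs of Algorithm 1, each with $O(\ell)$ rounds. The computation consists of averaging, sorting, linear algebra and approximating the roots of degree-$L$ polynomials. ∎

### A.7 Proof of Corollary 4.4

Add independent Gaussian noise of variance $\sigma^2(1-\|x\|^2)$ to each measurement. The result has the law of $\langle x,\beta\rangle+\sigma g$, where $\beta=\sqrt\Delta\,g'v$ and $g'$ is an independent standard normal. Conditioning on $g'$ in the argument of Section A.1 gives $\mathbb Ey^4\le9(\mathbb Ey^2)^2$.

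So the second-moment identity in (1) and the bound (2) hold with $L=3$ and $B=[\sqrt\Delta v,0,0]$. Lemmas A.1 and A.2 use nothing else about the responses. Taking $\varepsilon=R=\sqrt\Delta$ gives $F$ with $\|\Pi_Fv\|^2\ge23/24$. A further $P\sigma^4/\Delta^2$ queries estimate the compression of $M$ to $F$ within $\Delta/100$ in operator norm. By the Davis–Kahan theorem, its top eigenvector has the required overlap with $v$. ∎

## B Information-Theoretic Lower Bounds

We prove the terms of Theorem 4.2 separately. Their maximum is at least a constant times their sum.

### B.1 KL Divergence for One Query

Let $\nu,\nu'$ be centered distributions on $[-1,1]$ with moments $m_r,m_r'$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $\nu'*\varphi\ge e^{-1/2}\varphi$. Expanding in Hermite polynomials then gives
$$\mathrm{KL}(\nu*\varphi\,\|\,\nu'*\varphi)\le e^{1/2}\int\frac{(\nu*\varphi-\nu'*\varphi)^2}{\varphi}=e^{1/2}\sum_{r\ge2}\frac{(m_r-m_r')^2}{r!}. \tag{8}$$

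Let $f_a=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. For all real $a,b$,
$$\mathrm{KL}(f_a\|f_b)\le9(a-b)^2\min\{1,\max(a^2,b^2)\}. \tag{9}$$
Indeed, joint convexity always gives the bound $(a-b)^2/2$. If $s=\max(|a|,|b|)\le1$, apply (8) with $|a^r-b^r|\le rs|a-b|$ for $r\ge2$ and $\sum_rr^2/r!=2e$. By convexity, (9) persists when both distributions are mixed with $\mathcal N(0,1)$ in the same proportion.

### B.2 The Energy Budget: $dk(\rho^2+\rho^4)$

**Construction.** Form $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Together they contain $d_0\ge d/2$ coordinates. Let $\tau=18\varepsilon/\sqrt k$.

Draw $v$ independently across blocks. Each block is zero with probability $1/2$, and otherwise has one entry $\pm\tau$ with uniform position and sign. The instance is $(v,-v,0,\dots,0)$. It is $k$-sparse, and $\|v\|\le18\varepsilon\le R$. Let $\mathbb P_v$ be the law of the transcript, including the algorithm's randomness.

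**Success identifies most blocks.** Let $\hat\beta$ be an output of largest norm. On success, it is within $3\varepsilon$ of $v$ or $-v$. This is immediate unless it is matched to a zero component, in which case $\|\hat\beta\|\le\varepsilon$ and $\|v\|\le2\varepsilon$.

The set $\hat S=\{i:|\hat\beta_i|>\tau/2\}$ then misclassifies at most $36\varepsilon^2/\tau^2=k/9$ coordinates. So the expected fraction of blocks containing an error is at most $1/9+1/10<1/4$.

**Reduction to testing.** Draw $i$ uniformly from the $d_0$ coordinates and $s$ uniformly from $\{\pm1\}$. Let $v^0$ be $v$ with the block of $i$ set to zero, and let $v^1=v^0+s\tau e_i$. The expected fraction of erroneous blocks is at least
$$\tfrac12\,\mathbb E\big[\mathbb P_{v^0}(i\in\hat S)+\mathbb P_{v^1}(i\notin\hat S)\big]\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_{v^0},\mathbb P_{v^1})\big).$$
The average total variation distance thus exceeds $1/2$. Pinsker's and Jensen's inequalities give
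$$\mathbb E\,\mathrm{KL}(\mathbb P_{v^0}\|\mathbb P_{v^1})\ge\tfrac12. \tag{10}$$

**The budget.** By the chain rule and (9),
$$\mathrm{KL}(\mathbb P_{v^0}\|\mathbb P_{v^1})\le\frac{9\tau^2}{\sigma^2}\min\Big\{1,\frac{324}{\rho^2}\Big\}\;\mathbb E_{v^0}\sum_{t\le N}x_{t,i}^2.$$
For fixed $i$, the law of $v^0$ is the prior conditioned on an event of probability $1/2$. Replacing $v^0$ by $v$ in the averaged energy therefore costs at most a factor $2$. Since $\sum_{t,i}x_{t,i}^2\le N$ on every transcript, the average over $i$ is at most $2N/d_0$. With (10),
$$N\ge\frac{d_0\sigma^2}{36\tau^2}\max\Big\{1,\frac{\rho^2}{324}\Big\}\ge c\,dk(\rho^2+\rho^4).$$

### B.3 Moment Matching: $\rho^{2L}$

Let $v$ be a $k$-sparse unit vector and $a=2L^2\varepsilon$. Consider the two instances
$$\beta_j=a\cos\!\Big(\frac{2\pi j}{L}\Big)v,\qquad \beta_j'=a\cos\!\Big(\frac{(2j+1)\pi}{L}\Big)v,\qquad 1\le j\le L.$$
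The component $\beta_L=av$ is at distance at least $a(1-\cos(\pi/L))\ge4\varepsilon$ from every $\beta'_j$. No output succeeds for both instances. Their transcripts therefore have total variation distance at least $0.8$, and KL divergence at least $1.28$.

Any $L$ equally spaced angles integrate trigonometric polynomials of degree below $L$ exactly. So the two sets of cosines are centered and agree in their first $L-1$ moments.

For a query $x$, put $s=a\langle x,v\rangle/\sigma$. If $|s|\le1$, then (8) bounds the divergence of the responses by $5s^{2L}$. If $|s|>1$, convexity bounds it by $2s^2\le5s^{2L}$. The chain rule gives
$$\Big(\frac{2L^2}\rho\Big)^{2L}\,\mathbb E\sum_{t\le N}\langle x_t,v\rangle^{2L}\ge\frac14. \tag{11}$$
Each summand is at most one, so $N\ge\frac14\big(\rho/(2L^2)\big)^{2L}$.

### B.4 The Noiseless Term: $k$

Let all components equal one vector $\beta$, uniform on the sphere of radius $2\varepsilon$ in the first $k$ coordinates. Suppose $N\le k/2$, and give the learner noiseless responses. We may assume its queries are orthonormal in $\mathbb R^k$.

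By rotational invariance, the responses are distributed as the first $N$ coordinates of $\beta$. Given them, the part of $\beta$ orthogonal to the queries is uniform on a sphere. With probability at least $1/2$, this sphere has radius at least $\sqrt2\varepsilon$. No output is within $\varepsilon$ of two antipodal points of such a sphere. The learner therefore fails with probability at least $1/4$, so $N>k/2$.

This completes the proof of Theorem 4.2. ∎

### B.5 Non-Adaptive Queries

Now the queries are independent of the instance. In Section B.2, the random signs give $\mathbb E\langle x_t,v^0\rangle^2\le\tau^2$ for every fixed $x_t$ and $i$. Hence
$$\mathbb E\max\{\langle x_t,v^0\rangle^2,\langle x_t,v^1\rangle^2\}\le4\tau^2.$$
By (9), the left side of (10) is at most $36\tau^4N/(\sigma^4d_0)$. This gives $N\ge c\,dk^2\rho^4$.

In Section B.3, let $v$ have a uniformly random support $S$ of size $k$ and independent entries $\pm k^{-1/2}$. For $\|x\|\le1$, Khintchine's inequality gives
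$$\mathbb E\langle x,v\rangle^{2L}\le\frac{(2L)^L}{k^L}\,\mathbb E\Big(\sum_{i\in S}x_i^2\Big)^L\le\frac{(2L)^L}{k^L}\cdot\frac kd.$$
Averaging (11) over $v$ gives $N\ge c_L\,dk^{L-1}\rho^{2L}$. This proves Proposition 4.3. ∎
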